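# On the complexity of sabotage games with a hidden saboteur

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intruder in a network can be harder to locate than the damage it leaves behind. The sabotage games of Raju, Bakirtzis, and Topcu hide deletions outside the traveler's sensor range, but always disclose where the saboteur is. We remove this disclosure and determine the complexity of deciding whether the traveler can be sure to reach her goal, on directed graphs with one saboteur. If she sees the saboteur only within sensor range, the problem is 2EXPTIME-complete when the deletion budget is part of the input and EXPSPACE-complete when the budget is unlimited. Both lower bounds hold when she senses just her own vertex and its out-neighbors. For each fixed budget $m\ge5$, such games on $n$ vertices can be solved in time $2^{O(n^{m+1})}$ and, unconditionally, not in time $2^{o(n^{m/4-1})}$. If her sensors detect deletions but never the saboteur, the problem drops to PSPACE-complete, whether the budget is unlimited or part of the input.

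## I. Introduction

Graph games turn the availability of a network under attack into a question with a provable answer. In a *sabotage game*, a traveler heads for a goal while a saboteur destroys parts of the graph [2]. Raju, Bakirtzis, and Topcu [1] adapt the game to network security. Their saboteur walks along his own edges and deletes vertices that he visits, subject to a budget. Their traveler notices a deletion only within her sensor range.

There are exponentially many possible sets of deletions, so the generic algorithm for imperfect information takes doubly exponential time. A central result of [1] is that this cost can be avoided. The traveler needs to remember only the deletions she has found and one set of *suspect* vertices, which the saboteur has visited and she has not checked since. This puts the problem in EXPTIME, and in PSPACE when the budget is unlimited.

To maintain that set, however, she must follow the saboteur everywhere, including places where she cannot sense what he does. We ask: *how hard is the game when the saboteur is hidden along with his deletions?* The answer depends sharply on whether he can be seen at all (Table I).

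**Contributions**

All results concern directed graphs, one saboteur, and strategies that reach the goal on every play.

1. If the saboteur is visible only within sensor range and the budget is part of the input, the problem is 2EXPTIME-complete (Corollary 1). The doubly exponential cost avoided in [1] becomes necessary. For a fixed budget $m\ge5$, the required time is $2^{n^{\Theta(m)}}$ (Corollary 2).
2. With the same visibility and an unlimited budget, the problem is EXPSPACE-complete (Theorem 4). The upper bound rests on a structural fact: a traveler who can win can do so while seeing the saboteur at most $n^6+n$ times (Theorem 3). This holds even though she may need doubly exponentially many rounds.
3. If the saboteur is never visible, the problem is PSPACE-complete, whether the budget is unlimited or part of the input (Theorem 5).

**Table I.** Deciding whether the traveler has a winning strategy. The first row is quoted from [1] and is not used in our proofs.

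| The saboteur is seen | Unlimited budget | Budget in the input |
|---|---|---|
| (V1) always | PSPACE-complete | EXPTIME-complete |
| (V2) within sensor range | **EXPSPACE-complete** | **2EXPTIME-complete** |
| (V3) never | **PSPACE-complete** | **PSPACE-complete** |

### A. Networks with a hidden intruder

*Scenario [Routing by inference].* A message must pass through one of two routers $y$ and $y'$, and the sender must choose before she can probe either. Out of her range, an intruder has taken one of two one-way routes, $x\to y$ or $x'\to y'$. If a probe finds $x$ disabled, the intruder took the first route, so $y'$ is safe.

Here damage at one vertex clears another. A set of suspects cannot express this inference, because the traveler must remember which deletions can occur *together*. We distinguish three kinds of monitoring.

- **(V1)** The traveler always knows the saboteur's location, as in [1].
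- **(V2)** Her sensors report both the deletions and the saboteur within their range.
- **(V3)** Her sensors report only the deletions within their range.

## II. Sabotage games with a hidden saboteur

We keep the game of [1] and vary what the traveler is told. Deleted vertices are called *marked*.

**Definition 1.** A sabotage game is a tuple $G=\langle V,E_T,E_B,\iota_T,\iota_B,m,Obs,F\rangle$ with the following components.

- A set $V$ of $n$ vertices.
- Directed edge sets $E_T$ for the traveler and $E_B$ for the saboteur.
- Initial vertices $\iota_T$ and $\iota_B$, known to both players.
- A budget $m\in\mathbb N\cup\{\infty\}$.
- An observation function $Obs\colon V\to2^V$ with $t\in Obs(t)$ for all $t$.
- A set $F\subseteq V\setminus\{\iota_T\}$ of final vertices.

A vertex with no outgoing edge in $E_T$ or in $E_B$ is given a loop in that set. The game has *adjacent observation* if $Obs(t)$ consists of $t$ and its out-neighbors in $E_T$.

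**Definition 2 (Play).** A play starts from $(t_0,b_0,T_0)=(\iota_T,\iota_B,\emptyset)$. In round $r\ge1$, the traveler moves along $E_T$ to a vertex $t_r$. She loses if $t_r\in T_{r-1}$, and otherwise wins if $t_r\in F$. If the play continues, the saboteur moves along $E_B$ to a vertex $b_r$ and chooses the marked set $T_r$, where
$$T_{r-1}\subseteq T_r\subseteq T_{r-1}\cup(\{b_{r-1},b_r\}\setminus\{t_r\}),\qquad |T_r|\le m.$$
The traveler loses infinite plays. Sharing a vertex with the saboteur does not end the play.

**Definition 3 (Strategy for the traveler).** After round $r$, the traveler observes $T_r\cap Obs(t_r)$. She also observes $b_r$ always under (V1), exactly when $b_r\in Obs(t_r)$ under (V2), and never under (V3). A strategy maps her past moves and observations to her next move. It is *winning* if she wins every play that agrees with it.

A round after which she observes $b_r$ is a *sighting*. To *solve* a game is to decide whether she has a winning strategy.

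## III. Solving games against a locally visible saboteur

This section treats (V2). We first recall the generic algorithm and then show that its doubly exponential cost is unavoidable.

### A. Reachability games and complexity classes

We use Reif's subset construction [4]. A *position* is a pair $(t,B)$, where $B$ is a nonempty set of pairs $(b,T)$ with $t\notin T$ and $|T|\le m$. These are the possibilities that the traveler cannot exclude. The initial position is $(\iota_T,\{(\iota_B,\emptyset)\})$.

A move to $t'$ is *safe* if $t'\notin T$ for all $(b,T)\in B$. Unsafe moves lose, and safe moves into $F$ win. For any other safe move, take all pairs that the saboteur can produce from $B$ in that round and group them by the resulting observation. Each group $B'$ gives an *outcome* $(t',B')$, and the opponent selects the outcome.

The traveler has one strategy that wins from all pairs in $B$ if and only if she wins this finite reachability game from $(t,B)$. In that case she has a memoryless winning strategy on positions.

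**Theorem 1.** *Under (V2), sabotage games can be solved in time $2^{O(n2^n)}$, and in time $2^{O(n^{m+1})}$ for each fixed $m$.*

*Proof.* There are at most $n2^n$ pairs $(b,T)$, and $O(n^{m+1})$ when $m$ is fixed. A position consists of a vertex and a set of pairs. Reachability games are solvable in time polynomial in their size. ∎

The lower bounds use alternating Turing machines (ATMs). For $S(N)\ge N$, alternating space $O(S(N))$ equals deterministic time $2^{O(S(N))}$ [5]. In particular, alternating exponential space equals 2EXPTIME. We use one-tape machines in which each configuration has a $0$-successor and a $1$-successor, possibly equal. Halting configurations are their own successors.

### B. Forcing the saboteur to run an automaton

We separate the timing arguments from the simulation by introducing an intermediate game. In it, the traveler spells out a word and the saboteur must repeat it.

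**Definition 4.** An *echo game* has the following components.

- An alphabet $\Sigma$, a budget $m$, and a positive integer *reserve* $\omega(a)\le m$ for each letter $a$.
- Finite automata $P$ and $Q$ over $\Sigma$, each with one initial state. Nondeterminism and parallel transitions are allowed.
- A set of *public* states of $Q$.
- A set of *sites*. Each site is carried by one transition of $P$ and one transition of $Q$, and these have different letters. No transition carries two sites.

In each step, the traveler takes a transition of $P$ that carries no marked site. Let $a$ be its letter. The saboteur *echoes* by taking an $a$-transition of $Q$, and he may mark its site if his budget allows. She then sees which sites on the transitions leaving her new state are marked. She sees his state exactly when it is public. She wins as soon as

- **(W1)** he has no $a$-transition to take, or
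- **(W2)** at the end of the step, the total number of marked sites she has seen exceeds $m-\omega(a)$.

She loses all other plays. Condition (W2) never holds when $m=\infty$.

**Proposition 1.** *Every echo game can be converted into a sabotage game with adjacent observation and the same budget, such that the traveler wins it under (V2) if and only if she wins the echo game. If the automata have $\sigma$ states and $\rho$ transitions in total, the new game has $O(\sigma|\Sigma|+\rho+\sum_a\omega(a))$ vertices and is computable in time polynomial in this bound.*

*Proof.* The graph has three parts.

*Automata.* Create a vertex $(p,a)$ for each state $p$ of $P$ and each letter $a$. For each transition $p\xrightarrow{a}p'$, create a *midpoint* with $E_T$-edges from every $(p,a')$ and one $E_T$-edge to $(p',a)$. Do the same for $Q$ with $E_B$-edges. For each site, identify the midpoints of the two transitions carrying it. The players start at their initial states, paired with the same arbitrary letter.

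*Exits.* There is one final vertex $f$. Each letter $a$ has two disjoint copies of the following exit, where $\omega=\omega(a)$.

- The traveler can enter a path $u_1\to\dots\to u_{\omega+2}$ from every $(p,a)$. Its last vertex has $E_T$-edges to $z_1,\dots,z_\omega$, and each $z_i$ has an $E_T$-edge to $f$.
- The saboteur can enter the path $g_1\to g_2\to z_1\to\dots\to z_\omega$ from every $(q,a)$.

*Watch edges.* From each traveler vertex $(p,a)$, add $E_T$-edges to every saboteur vertex $(q,a')$ with $a'\ne a$ or $q$ public, and to the vertex $g_2$ of every exit. Their targets are dead ends for the traveler, so these edges serve only for observation.

After an even round with the traveler at $(p,a)$, call the saboteur *in step* if he is at some $(q,a)$. Suppose he is out of step for the first time. The traveler sees this, and no vertex $z_i$ has been visited. There are two cases.

- He is at some $g_2$. She wins through an exit for $a$ that he has not entered.
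- He is at $(q,a')$ with $a'\ne a$. She takes an exit for $a$ and enters $z_\omega$ after $\omega+3$ rounds. He needs at least $\omega+4$ rounds to get there, so she wins.

Suppose she wins the echo game. She follows her echo strategy while he stays in step, ignoring marks outside the sites. If (W1) occurs, he falls out of step. If (W2) occurs, he has fewer than $\omega(a)$ marks left. She then takes an exit for $a$ and chooses an unmarked $z_i$, which she can see from $u_{\omega+2}$.

Conversely, let $\pi$ win the sabotage game. An echo play that she has not yet won corresponds to a sabotage play in which he stays in step and marks only sites. Her observations in the latter are determined by those in the former. In particular, the players never share a midpoint, since the two transitions of a site have different letters. Thus $\pi$ defines an echo strategy for as long as it chooses unmarked midpoints.

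In such a play, $\pi$ cannot choose a marked site or a watch edge. Suppose it chooses an exit for $a$. She has seen at most $m-\omega(a)$ marks. Omitting all unseen marks gives a play with the same observations in which he has at least $\omega=\omega(a)$ marks left. There he enters the same exit and marks all its vertices $z_i$ within $\omega+2$ rounds, which defeats $\pi$.

Hence $\pi$ keeps choosing unmarked midpoints until she has won the echo play. Since $\pi$ must eventually use an exit, she wins that play. ∎

### C. Simulating an alternating machine

Fix an ATM $M$ and an input $w$ of length $N$. Encode a tape cell, together with the machine's state if the head is there, by a constant number $\beta$ of bits. Choose $k\ge1$ and a multiple $d\ge2$ of $\beta$ such that $M$ uses at most $d^k/\beta$ cells on $w$. Configurations are then binary words of length $d^k$.

The alphabet consists of the digits $D=\{0,\dots,d-1\}$ and the letters $\mathsf{ask},\mathsf{yes},\mathsf{no},\mathsf{wait},\mathsf{pass}$. The traveler will write a computation, and the saboteur will secretly select an address at which to check it. This division of labor goes back to Reif [4]. Our difficulty is that the saboteur's location cannot hold an address, and his marks cannot be erased.

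*Stage 1 [Writing configurations].* A *block* is a word $x_1\cdots x_k\,y\,y'$. The digits $x_i\in D$ form its *address*, least significant first, and $y,y'\in\{0,1\}$. A *page* is a sequence of blocks. Its bits $y$ form its *old track* and its bits $y'$ form its *new track*. It is *well addressed* if its addresses are $0,1,\dots,d^k-1$ in order.

Given a bit $c$, the traveler's automaton lets her complete exactly the pages with the following properties.

1. The first address is $0$. The last address, and no other, is $d^k-1$.
2. The old track encodes a configuration $C$ and the new track encodes a successor $C'$. If $C$ is universal, then $C'$ is its $c$-successor.
3. On the first page of the play, $C$ is the initial configuration on $w$, padded with blanks.

After the page she must play $\mathsf{yes}$ if the state of $C'$ is accepting, and $\mathsf{no}$ otherwise. Deterministic automata with $O(k)$, $O(1)$, and $O(N)$ states check the three properties. For property 2, this is because the tracks are read in parallel and a machine step is local.

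The saboteur's automaton has a state $\mathit{alarm}$ with a loop on every letter. It also has a *checker*, which skips some whole blocks and then guesses an index $i\le k$. Using a carry bit, the checker computes digit $i$ of the current address plus one. It moves to $\mathit{alarm}$ if digit $i$ of the next block is different. The checker has $O(kd)$ states and reads only digits. On a page with property 1, it can reach $\mathit{alarm}$ if and only if the page is not well addressed.

*Stage 2 [Comparing consecutive pages].* Put $D_i=D$ for $i\le k$ and $D_{k+1}=\{0,1\}$. A *filter* is a part of $P$ with sites $\mathrm{old}(i,x)$ and $\mathrm{new}(i,x)$ for $1\le i\le k+1$ and $x\in D_i$.

The filter has $k+1$ internally disjoint *rows* from a common entrance to a common end. Row $i$ is a chain with one link for each $x\in D_i$. That link consists of two parallel transitions, carrying $\mathrm{old}(i,x)$ and $\mathrm{new}(i,x)$. Every state of the filter also has a transition without a site back to the entrance. All these transitions have the letter $\mathsf{wait}$. The filter is *cut* if every row has a link with both sites marked.

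A block $x_1\cdots x_k\,y\,y'$ determines two sets of sites:
$$\begin{aligned}\text{its new record: }&\{\mathrm{new}(i,x_i):i\le k\}\cup\{\mathrm{new}(k+1,y')\},\\ \text{its old record: }&\{\mathrm{old}(i,x_i):i\le k\}\cup\{\mathrm{old}(k+1,1-y)\}.\end{aligned}$$

For each filter, $Q$ has a *new recorder* and an *old recorder*. A recorder skips some whole blocks. It then reads one block along a chain of $k+2$ steps, with one transition for each possible letter at each step. Sites are placed on this chain so that the recorder passes exactly the sites of that block's record. Each site lies on one transition. Recorders read only digits.

**Proposition 2.** *Let $\Pi$ and $\Pi'$ be well-addressed pages.*

1. *A filter can be cut by marks contained in one new record from $\Pi$ and one old record from $\Pi'$ if and only if the new track of $\Pi$ differs from the old track of $\Pi'$.*
2. *If a filter is not cut and its marks stay unchanged, the traveler can reach its end. She can do so while seeing at least one marked site, if there is any.*

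*Proof.* The two records block row $i\le k$ exactly when their addresses agree in digit $i$. They block row $k+1$ exactly when the new bit of the first block differs from the old bit of the second. This proves part 1.

For part 2, she follows each row as far as possible, returning to the entrance each time. She sees the first marked site of every row that has one. She then takes an unblocked row. ∎

*Stage 3 [Alternating].* Let $m\ge2k+3$ be finite. Set $\omega(\mathsf{pass})=m$ and give every other letter reserve $1$. The echo game $H_{M,w}$ has two filters, numbered $0$ and $1$. It proceeds in *episodes* $j=0,1,\dots$, and both automata keep track of $e=j\bmod2$.

In episode $j$, automaton $P$ has the traveler do the following.

1. She plays $\mathsf{ask}$ and then a bit $c$ of her choice.
2. She writes a page $\Pi_j$ for this $c$, followed by $\mathsf{yes}$ or $\mathsf{no}$. This brings her to the entrance of filter $e$.
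3. From the end of that filter she plays $\mathsf{pass}$, which starts the next episode.

Automaton $Q$ starts the episode in a state $h_e$. Besides the transitions already described, it has the following.

1. On $\mathsf{ask}$, it moves from $h_e$ to $h_{e,0}$ or $h_{e,1}$. The states $h_{e,c}$ are the only public states.
2. On the bit $1-c$, it moves from $h_{e,c}$ to $\mathit{alarm}$.
3. On the bit $c$, it moves from $h_{e,c}$ to a state $\mathit{idle}_e$, to the checker, to the old recorder of filter $e$, or to the new recorder of filter $1-e$. Both recorders finish in $\mathit{idle}_e$.
4. State $\mathit{idle}_e$ loops on digits. It moves to $\mathit{hold}_e$ on $\mathsf{no}$ and to $\mathit{done}$ on $\mathsf{yes}$.
5. States $\mathit{hold}_e$ and $\mathit{done}$ loop on $\mathsf{wait}$. On $\mathsf{pass}$, state $\mathit{hold}_e$ moves to $h_{1-e}$, while $\mathit{done}$ has no transition.

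Call the saboteur *passive* if he marks nothing and always chooses $\mathit{idle}_e$ in item 3. The traveler commits a *fault* in episode $j$ if

- (a) her bit differs from the one shown by his public state,
- (b) two consecutive blocks of $\Pi_j$ have nonconsecutive addresses, or
- (c) $j\ge1$ and she completes $\Pi_j$ with an old track different from the new track of $\Pi_{j-1}$.

**Proposition 3.** *A strategy that commits a fault against a passive saboteur is not winning.*

*Proof.* Consider the first fault, in episode $j$. After a fault (a), the saboteur is in $\mathit{alarm}$. For a fault (b), change the play so that he runs the checker on the offending blocks. Her observations are unchanged until he reaches $\mathit{alarm}$, so she plays the same letters until then. From $\mathit{alarm}$ he echoes forever without marking.

Otherwise the fault is of type (c), and $\Pi_{j-1}$ and $\Pi_j$ are well addressed. Change the play so that he runs the new recorder on $\Pi_{j-1}$ and the old recorder on $\Pi_j$. Both belong to filter $j\bmod2$. By Proposition 2, he can cut it with $2k+2$ marks.

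He visits the same public states as before, and between the two pages she visits only the other filter. Her observations are therefore unchanged until she enters the cut filter. From then on she can play only $\mathsf{wait}$, which he echoes. She sees at most $2k+2\le m-1$ marks, and every letter except $\mathsf{pass}$ has reserve $1$. Thus neither winning condition occurs. ∎

**Theorem 2.** *The traveler wins $H_{M,w}$ if and only if $M$ accepts $w$.*

*Proof.* Let $C_0$ be the initial configuration, and let $C_{j+1}$ be the new track of $\Pi_j$.

Suppose $M$ does not accept $w$. Let the saboteur be passive. Whenever $C_j$ is a universal configuration from which $M$ does not accept, he shows the bit of a successor from which $M$ does not accept. By Proposition 3, a winning strategy commits no fault against him. By induction, $M$ then accepts from no $C_j$, so she never plays $\mathsf{yes}$. He echoes every letter and she sees no mark. Hence no strategy is winning.

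Suppose $M$ accepts $w$. The traveler repeats the saboteur's bit and writes the well-addressed page with tracks $C_j,C_{j+1}$. At existential configurations she follows a finite accepting computation tree. The saboteur can never reach $\mathit{alarm}$. Until she wins, she maintains the following.

> **Invariant.** At the start of episode $j$, with $e=j\bmod2$, filter $1-e$ has no marks. The marks of filter $e$ lie in one new record from $\Pi_{j-1}$, and there are none if $j=0$.

During the page $\Pi_j$, he can add marks only from one old record in filter $e$, or from one new record in filter $1-e$. By Proposition 2, filter $e$ is not cut. He passes no site while echoing $\mathsf{wait}$, so she can explore the filter, reach its end, and play $\mathsf{pass}$.

If the filter has a mark, she has seen one and wins, because $m-\omega(\mathsf{pass})=0$. Otherwise the invariant holds for the next episode. After finitely many episodes she plays $\mathsf{yes}$. He is then in $\mathit{done}$, unless he has already failed to echo, and he cannot echo the following $\mathsf{pass}$. ∎

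The automata have $O(k(N+d))$ states and $O(kd(N+d))$ transitions. Proposition 1 therefore gives a sabotage game with
$$n=O\big(kd(N+d)+m\big)\tag{1}$$
vertices, where the constant depends only on $M$.

**Corollary 1.** *Under (V2), solving sabotage games with the budget in the input is 2EXPTIME-complete. Hardness holds with adjacent observation and a unary budget.*

*Proof.* For an ATM using exponential space, take $d=2\beta$, $k$ polynomial in $N$, and $m=2k+3$. Apply Theorem 2 and Proposition 1. Theorem 1 gives membership. ∎

**Corollary 2.** *Fix $m\ge5$. Under (V2), no deterministic algorithm solves all games with budget $m$ and adjacent observation in time $2^{o(n^{m/4-1})}$.*

*Proof.* Let $k=\lfloor(m-3)/2\rfloor\ge1$. By the time hierarchy theorem [6], some language is decidable in time $O(2^{3N^k})$ but not in time $O(2^{N^k})$. An ATM accepts it in space $O(N^k)$, so the construction applies with $d=O(N)$. By (1), $n=O(N^2)$. Since $m/4-1\le k/2$, the supposed algorithm would decide the language in time $2^{o(N^k)}$. ∎

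## IV. Exploiting a bound on the number of events

The simulation above uses one sighting for every machine step. We now show that an unlimited budget makes long sequences of sightings unnecessary, and that removing sightings altogether simplifies the game further.

Call an outcome *quiet* if it involves no sighting and reveals no previously unknown mark. Call every other outcome an *event*. Each move has at most one quiet outcome. The next proposition adapts Borodin's simulation of bounded alternation, reported in [5].

**Proposition 4.** *Suppose positions are represented by $s$-bit strings, and the safe moves and their quiet and event outcomes can be listed in space $\mathrm{poly}(s)$. Whether the traveler can win with at most $e$ events on every play is decidable in space $(e+1)\,\mathrm{poly}(s)$.*

*Proof.* Let $W_e$ be the set of positions from which she can do so, and put $W_{-1}=\emptyset$. Call a safe move *admissible* if it enters $F$ or all its event outcomes lie in $W_{e-1}$.

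A position is in $W_e$ exactly when a finite sequence of admissible moves and their quiet outcomes leads to an admissible move that enters $F$ or has no quiet outcome. This is reachability in a graph with at most $2^s$ vertices. Savitch's algorithm [7] decides it in space $\mathrm{poly}(s)$, plus the space for one test of membership in $W_{e-1}$. The bound follows by induction. ∎

### A. Unlimited budget

For a position $(t,B)$, let $K(B)$ be the intersection of all marked sets occurring in $B$. These are the known marks. Call the position *closed* if $(b,T)\in B$ and $K(B)\subseteq T'\subseteq T$ imply $(b,T')\in B$.

The initial position is closed. Omitting unseen marks changes no observation. Hence every outcome of a closed position is closed, and its known marks are the old ones together with those just seen.

**Theorem 3.** *Under (V2) with $m=\infty$, a traveler who has a winning strategy has one with at most $n^6+n$ sightings on every play.*

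*Proof.* Let $\mathrm{cost}(t,B)$ be the least worst-case number of sightings among strategies that win from $(t,B)$. It is finite exactly on winning positions.

For $u\ne t$, write $B+u=\{(b,T\cup\{u\}):(b,T)\in B\}$. If $(t,B)$ is closed, so is $(t,B+u)$. Moreover,
$$B+u\subseteq B'\quad\Longrightarrow\quad\mathrm{cost}(t,B)\le\mathrm{cost}(t,B').\tag{2}$$
Indeed, she can follow a strategy for $B'$ while pretending that $u$ is marked. The imagined play is legal because the budget is unlimited, and it has the same sightings as the real play.

We prove by downward induction on $j$ that every closed winning position with $|K(B)|=j$ has cost at most $(n-j)(n^5+1)$. Call a position *cheap* if its cost is at most $(n-j-1)(n^5+1)$. By induction, all closed winning positions with more than $j$ known marks are cheap. For $j=n-1$ there are none.

The traveler follows a memoryless winning strategy until she reaches a cheap position, and then switches to an optimal strategy. Consider a sequence $(t_0,B_0),\dots,(t_R,B_R)$ of the first phase in which no position is cheap. It suffices to show that it contains at most $n^5$ sightings, since entering a cheap position adds at most one more.

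These positions are distinct, as the opponent could otherwise repeat a cycle forever. All moves made are safe, and all their outcomes are closed and winning. The set $K=K(B_r)$ is therefore constant.

*Independent stretches.* Let $\tau_0<\dots<\tau_L$ be the sighting rounds. Stretch $0$ consists of the choice of a pair in $B_0$ and rounds $1,\dots,\tau_0$. For $i\ge1$, stretch $i$ consists of rounds $\tau_{i-1}+1,\dots,\tau_i$.

An *explanation* at time $r$ is an initial pair, a walk, and a choice of marks that agree with the observations through round $r$. We allow a vertex to be marked again, with no effect. The *contribution* of a stretch is the set of vertices outside $K$ that it marks. For stretch $0$ this includes the initial marks.

The observations impose two kinds of conditions. They fix the saboteur's vertex at sightings and keep him out of range at other times. They also require that no vertex outside $K$ be marked at a time when it is in range. Each condition concerns a single location or a single mark. The stretches meet at fixed vertices, and no budget links them. We may thus replace one stretch of an explanation by the same stretch of another, or omit any marks outside $K$.

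For $r\ge\tau_i$, let $\mathcal F_i(r)$ be the family of contributions of stretch $i$ in explanations at time $r$. It is closed under subsets, and
$$\mathcal F_i(r+1)=\{X\in\mathcal F_i(r):X\cap Obs(t_{r+1})=\emptyset\}.\tag{3}$$
Let $S_i(r)$ be the union of $\mathcal F_i(r)$, and put $S_i(r)=\emptyset$ for $r<\tau_i$. By (3), $\mathcal F_i(r)$ consists of the members of $\mathcal F_i(\tau_i)$ contained in $S_i(r)$. At a sighting $r=\tau_l$,
$$B_r=\{(b_r,\;K\cup X_0\cup\dots\cup X_l):X_i\in\mathcal F_i(r)\}.\tag{4}$$
The position at a sighting is therefore determined by $t_r$, $b_r$, and the vector $(S_0(r),\dots,S_L(r))$.

*Claim 1: a nonempty $S_i$ never becomes empty.* Suppose $u\in S_i(r-1)$ and $S_i(r)=\emptyset$. Then $\{u\}\in\mathcal F_i(r-1)$, so $u\in Obs(t_r)$ by (3). Also $u\ne t_r$, because the move was safe.

Take any $(b,T)\in B_r$ and an explanation for it. Stretch $i$ contributes nothing. Replace that stretch by one that contributes $\{u\}$ and is valid at time $r-1$. The new history ends in $(b,T\cup\{u\})$. Its observations are unchanged, except that $u$ is seen marked in round $r$.

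Thus the same move has an outcome $(t_r,B')$ with $B_r+u\subseteq B'$ and $K(B')=K\cup\{u\}$. That outcome is cheap. By (2), so is $(t_r,B_r)$, a contradiction.

*Claim 2: no vertex belongs to $n$ of the sets $S_i(\tau_L)$.* Suppose $u$ does, and let $(t,B)$ be the position at time $\tau_L$. Every marked set in $B$ has at most $n-1$ elements. Since the families are closed under subsets, it has a representation (4) with at most $n-1$ nonempty sets $X_i$. Some unused stretch can then contribute $\{u\}$.

Hence $B+u\subseteq B$. The position $(t,B+u)$ is therefore winning. It is closed and has more known marks, so it is cheap. By (2), $(t,B)$ is cheap, a contradiction.

*Counting.* By the two claims, at most $n(n-1)$ of the sets $S_i$ are ever nonempty up to time $\tau_L$. Each changes at most $n$ times, since it becomes nonempty once and afterwards only shrinks. The vector of these sets thus takes at most $n^2(n-1)+1\le n^3$ values. There are at most $n^5$ distinct positions at sightings, as required. ∎

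**Theorem 4.** *Under (V2), solving sabotage games with an unlimited budget is EXPSPACE-complete. Hardness holds with adjacent observation.*

*Proof.* At most $n$ rounds reveal new marks. By Theorem 3, a winning traveler can win with at most $n^6+2n$ events. Positions have $O(n2^n)$ bits, so Proposition 4 gives membership.

For hardness, let $M$ be a deterministic machine using exponential space. Use Stages 1 and 2 with $d=2\beta$ and $k$ polynomial in $N$. Take $m=\infty$, all reserves equal to $1$, one filter, and no public states. Automaton $P$ produces
$$\mathsf{ask}\ \Pi_0\ \mathsf{no}\ \ \mathsf{ask}\ \Pi_1\ \mathsf{no}\ \cdots\ \mathsf{ask}\ \Pi_l\ \mathsf{yes}$$
and then enters the filter, from whose end it can play $\mathsf{pass}$.

Automaton $Q$ has the checker, $\mathit{alarm}$, the two recorders, and three further states.

- The initial state $I_0$ loops on every letter except $\mathsf{pass}$. On $\mathsf{ask}$ it may instead start the checker or the new recorder.
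- The new recorder finishes in $I_1$, which loops on digits and $\mathsf{no}$. On $\mathsf{ask}$, state $I_1$ starts the old recorder.
- The old recorder finishes in $I_2$, which loops on every letter except $\mathsf{pass}$.

If $M$ accepts, the traveler writes its computation correctly, so $\mathit{alarm}$ is unreachable. All marks lie in one new record and one old record from consecutive pages. By Proposition 2 she crosses the filter, and he cannot echo $\mathsf{pass}$.

Conversely, run a winning strategy against the saboteur who stays in $I_0$. She commits no fault (b) or (c). After a first fault (b), he could have reached $\mathit{alarm}$ unobserved. After a first fault (c), he could have cut the filter unobserved and reached $I_2$, where he echoes everything she can still play. She can win only by playing $\mathsf{pass}$, which requires $\mathsf{yes}$. Her pages therefore form an accepting computation. Proposition 1 completes the reduction. ∎

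**Remark.** Theorem 3 does not extend from sightings to rounds, or to finite budgets. Take a deterministic machine that accepts after at least $2^{2^N}$ steps in space $2^{O(N)}$. In both reductions, every winning strategy has a play in which it writes the whole computation. The reduction of Theorem 4 then forces $2^{2^{n^{\Omega(1)}}}$ rounds with an unlimited budget, in contrast with the cubic bound for (V1) in [1]. The reduction of Theorem 2 forces that many sightings with a finite budget.

### B. Invisible saboteur

Under (V3), every play has at most $n$ events. To apply Proposition 4, we need to represent the traveler's knowledge in polynomial space. We do so by recording when she last saw each vertex intact and when she first saw it marked.

For $g\ge1$, let $\mathcal R_g$ be the set of triples $(b,b',A)$ such that some $E_B$-walk of length $g$ from $b$ to $b'$ contains every vertex of $A$.

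**Proposition 5.** *Let $p=n!$ and $g_0=n+p\,n^22^n$. Then $\mathcal R_{g+p}=\mathcal R_g$ for all $g\ge g_0$.*

*Proof.* A walk of length $g\ge n$ contains a closed subwalk of some length $c$ with $1\le c\le n$. Inserting $p/c$ further copies shows that $\mathcal R_g\subseteq\mathcal R_{g+p}$.

By splitting walks, $\mathcal R_{g+p}$ is determined by $\mathcal R_g$ and $\mathcal R_p$. The chain $\mathcal R_g\subseteq\mathcal R_{g+p}\subseteq\mathcal R_{g+2p}\subseteq\cdots$ is thus constant once two consecutive terms agree. There are only $n^22^n$ triples, so it increases at most that many times. Apply this to each $g$ with $n\le g<n+p$. ∎

**Theorem 5.** *Under (V3), solving sabotage games is in PSPACE for arbitrary budgets and observation functions. It is PSPACE-complete both for an unlimited budget and for a budget in the input.*

*Proof.* Fix the traveler's moves and observations through round $r$ of an unfinished play. Let $K$ be the set of vertices she has seen marked. Let $\mathrm{lo}(v)$ be the last round after which she saw $v$ unmarked, or $0$ if there is none. For $v\in K$, let $\mathrm{hi}(v)$ be the first round after which she saw it marked. For $v\notin K$, put $\mathrm{hi}(v)=r$.

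We claim that a pair $(b,T)$ is possible exactly when $K\subseteq T$, $|T|\le m$, and some $E_B$-walk $b_0\cdots b_r$ from $\iota_B$ to $b$ satisfies
$$\text{for each }v\in T\text{ there is }i\text{ with }\mathrm{lo}(v)<i\le\mathrm{hi}(v)\text{ and }v\in\{b_{i-1},b_i\}.\tag{5}$$

Necessity follows by taking the round in which $v$ was marked. For sufficiency, mark each $v\in T$ in a round $i$ given by (5). This is legal: she saw $t_i$ unmarked after round $i$, so $v\ne t_i$. Whenever a vertex $v$ was in range at a time $j$, either $j\le\mathrm{lo}(v)$, or $v\in K$ and $j\ge\mathrm{hi}(v)$. All observations are therefore reproduced, and she enters no marked vertex.

Let $0=r_0<\dots<r_l=r$ be the distinct numbers among $0$, $r$, and all $\mathrm{lo}(v)$ and $\mathrm{hi}(v)$. There are at most $2n+2$ of them. A walk satisfying (5) exists exactly when there are vertices $c_0=\iota_B,\dots,c_l=b$ and sets $A_1,\dots,A_l$ such that

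- $(c_{j-1},c_j,A_j)\in\mathcal R_{r_j-r_{j-1}}$ for every $j$, and
- every $v\in T$ lies in some $A_j$ with $\mathrm{lo}(v)\le r_{j-1}<r_j\le\mathrm{hi}(v)$.

*Reduce* each gap $r_j-r_{j-1}\ge g_0$ to the congruent number modulo $p$ in $[g_0,g_0+p)$, and leave smaller gaps unchanged. By Proposition 5, this preserves the test above. The *summary* of the history consists of $t_r$, the set $K$, the reduced gaps, and the indices of each $\mathrm{lo}(v)$ and $\mathrm{hi}(v)$ in the list $r_0,\dots,r_l$. It has polynomially many bits.

For a reduced gap $g$, membership in $\mathcal R_g$ can be tested by guessing a walk with a binary counter, and hence in polynomial space by [7]. From a summary we can thus list, in polynomial space, the possible pairs, the safe moves, and the possible next observations.

The next summary is obtained by appending a gap of length $1$, updating the traveler's vertex, $K$, and the indices, and merging gaps across times that are no longer used. Merging is well defined because reduction is compatible with addition. The summaries therefore form a reachability game equivalent to the original one. Proposition 4 with $e=n$ puts the problem in PSPACE.

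For hardness we use the classical game on an undirected multigraph. A runner crosses an edge, a blocker then deletes any one edge, and so on. Deciding whether the runner can force a visit to a goal vertex is PSPACE-hard [3].

We adapt the edge subdivision of [1]. Replace each edge $e=\{u,v\}$ by the $E_T$-paths $u\to x_e\to y_e\to v$ and $v\to x'_e\to y'_e\to u$. The saboteur starts at a new vertex $z$ and has the cycles $z\to x_e\to x'_e\to z$. Keep the runner's start and goals, and put $Obs(t)=V$ and $m=\infty$.

In each group of three rounds, the traveler first commits to an edge. The saboteur then chooses one edge $e$ and can mark both $x_e$ and $x'_e$ in the second round, when she occupies neither. He can affect no other edge, and he is back at $z$ before her next choice. So he can copy a winning blocker.

She can likewise copy a winning runner. She regards an edge as deleted once either of its two entry vertices is marked. When he deletes no new edge, she imagines an arbitrary deletion. Finally, the budget $m=n$ is equivalent to an unlimited one. ∎

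## V. Related work

Van Benthem introduced sabotage games [2], and Löding and Rohde proved them PSPACE-complete [3]. Later variants include a saboteur who moves locally [8], quantitative objectives with a budget [9], and the escape game Nemesis [10]. These are games of perfect information. Gierasimczuk and Thoft study temporal and epistemic properties of the classical game, whose blocker has no location [11].

The closest work is [1], from which we take the model and the approach of simulating an alternating machine through the traveler's suspicions. That simulation uses one suspect vertex per tape cell. Ours stores exponentially many cells in the family of sets that could be marked together. To our knowledge, the complexity of (V2) and (V3) has not been studied before.

Reif established the doubly exponential time and exponential space complexity of private and blindfold games with polynomial-size positions [4]. Planning has analogous results under partial observation [12] and without observation [13]. These lower bounds use polynomially many hidden bits that can be rewritten and tested. Here the only rewritable hidden datum is one vertex, which every sighting discloses. Marks are permanent and do not constrain the saboteur's walk. Letting an automaton guess an error in a written computation is a standard technique [14].

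Visibility within a fixed range has been studied for cops and robber, with an emphasis on the number of cops required [15]. Sevenster showed that his formalization of Scotland Yard is PSPACE-complete with or without imperfect information, and NP-complete when the fugitive is never seen [16]. That is an earlier case in which complete ignorance lowers complexity. In sabotage games, partial visibility also raises it by a full exponential.

## VI. Conclusion

The single exponential algorithm for sabotage games depends on knowing where the saboteur is. When he is seen only within sensor range, the reachability problem becomes 2EXPTIME-complete with an input budget and EXPSPACE-complete with an unlimited one. When he is never seen, it is PSPACE-complete in both cases. Of the three kinds of monitoring, occasional detection of the intruder is thus the most expensive to analyze.

Our lower bounds use directed graphs and different edge sets for the two players. We leave open whether they persist when both players share one undirected graph, and whether the space bounds of Section IV extend to Büchi objectives.
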